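# A parallel-in-time two-sided preconditioner with a contrast-independent condition number for non-local evolutionary equations on uniform time grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the all-at-once system of a subdiffusion equation with $N$ uniform time steps and $J$ spatial unknowns. For a time-independent diffusion coefficient $0<\check a\le a\le\hat a$ on a box, Lin, Ng and Zhi gave a parallel-in-time (PinT) two-sided preconditioner with condition number at most $\hat a/\check a$, costing $O(NJ\log(NJ))$ flops per iteration. They left large contrasts, vanishing coefficients and irregular domains open.

We construct a two-sided preconditioner from a sine transform in time and real shifts of the spatial matrix, and prove that the condition number is at most $2$. This holds for every time-independent symmetric positive semi-definite spatial matrix and every temporal scheme with completely monotone weights, including the L1 scheme of any order $\alpha\in(0,1)$.

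For sparse diagonally dominant discretizations, such as central differences with any $a\ge0$ on any bounded domain, an inexact version has condition number at most $2+\eta$ for any fixed $\eta>0$. It costs $O(NJ\log N)$ flops per iteration, after a nearly linear randomized set-up that succeeds with high probability. For the L1 scheme and such discretizations with a time-dependent coefficient, a second preconditioner gives the bound $(1+\eta)/\cos(\alpha\pi/2)$.

**Key words:** all-at-once system, parallel-in-time, condition number, high contrast, complete Bernstein function, MINRES

## 1 Introduction

We are concerned with the subdiffusion problem

$$\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}\,\partial_su(x,s)\,ds=\nabla\cdot(a(x)\nabla u)+f(x,t),\qquad x\in\Omega,\ 0<t\le t_*, \tag{1.1}$$

with $u=0$ on $\partial\Omega$ and given initial data. Here $\alpha\in(0,1)$, $\Omega\subset\mathbb R^d$ is bounded, $d$ is fixed, and $a\ge0$.

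Central differences on the $J$ points of a uniform grid that lie in $\Omega$ give the matrix $L_a$ defined by

$$z^{\rm T}L_az=h^{-2}\sum_{\{i,j\}}a_{ij}(z_i-z_j)^2. \tag{1.2}$$

The sum runs over neighbouring grid points, $z$ is zero outside $\Omega$, and $a_{ij}\ge0$ is the value of $a$ on the edge. With step $\tau=t_*/N$, the L1 scheme gives the lower triangular Toeplitz matrix $T\in\mathbb R^{N\times N}$ with first column $(b_0,\,b_1-b_0,\dots,b_{N-1}-b_{N-2})^{\rm T}$, where

$$b_k=\frac{(k+1)^{1-\alpha}-k^{1-\alpha}}{\tau^\alpha\,\Gamma(2-\alpha)}. \tag{1.3}$$

Collecting all time levels leads to

$$Au=f,\qquad A=L\otimes I_N+M\otimes T, \tag{1.4}$$

with $L=L_a$ and $M=I_J$. We keep a general mass matrix $M$ in order to cover finite elements too.

Lin, Ng and Zhi [1] treat (1.4) when $\Omega$ is a box and $0<\check a\le a\le\hat a$. They replace $a$ by $\beta=\sqrt{\hat a\check a}$ and split the resulting matrix into a left and a right factor, each invertible by fast transforms. Their main result [1, Theorem 4] bounds the condition number of the preconditioned matrix by the contrast $\sigma_0=\hat a/\check a$. They pose two open problems: coefficients with large contrast or with zeros, and irregular domains. Example 1 below shows that $\sigma_0$ is the exact supremum for their preconditioner, so a different one is needed.

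Lin, Dong and Hon [2] merge the two factors of [1] and show that GMRES then converges at least as fast. Zhao, Gu and Li [3] carry the two-sided construction over to an L2-type scheme. Huang, Hon, Chou and Lei [4] obtain mesh-independent GMRES bounds from a sine transform approximation of the symmetric part. None of these is designed to remove the dependence on the contrast.

Another approach replaces $T$ by a circulant-type matrix [5]. Lin, Li and Hon [6] recently proved that GMRES with such a preconditioner attains any prescribed linear rate if the circulant parameter is a small enough multiple of $\tau^\alpha$. Their hypotheses allow variable coefficients. However, the theorem assumes exact solution of $N$ complex shifted spatial systems, and it does not bound the cost of these solves for a rough coefficient.

In this paper we keep $L$ and replace $T$ by a symmetric matrix that a sine transform diagonalizes. Theorem 4 shows that this gives condition number at most $2$. The preconditioner involves only real positive definite spatial matrices. It is enough to use $O(\log N)$ of them and to invert each to a fixed relative accuracy. For (1.2)–(1.3) and fixed $\eta>0$, the resulting guarantees compare as follows. The third column is the cost, after set-up, of reducing the preconditioned residual of each method by a factor $\varepsilon$, divided by $\log(2/\varepsilon)$.

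| Result | Condition number | Cost | Restrictions |
|---|---|---|---|
| [1] | $\sigma_0$ | $O(\sigma_0NJ\log(NJ))$ | box, $\check a>0$ |
| Theorem 9(i) | $2+\eta$ | $O(NJ\log N)$ | randomized set-up |
| Theorem 9(ii) | $2+\eta$ | $O(NJ\log(NJ))$ | $d=2$, set-up $O(N+J^{3/2}\log N)$ |
| Theorem 9(iii) | $2+\eta$ | $O(NJ(\log N+\sqrt{\sigma_0}\log J))$ | box, $\check a>0$, fast transforms only |

Theorem 9(i) settles both open problems of [1] and also lowers the order of the cost of one iteration. Theorem 10 treats coefficients $a(x,t)\ge0$, with a bound that depends on $\alpha$.

Several ingredients are borrowed.

- Symmetrization by time reversal is due to Pestana and Wathen [7]. It was applied to all-at-once systems in [8, 9].
- The closest predecessor of our construction is that of Neumüller and Smears [10]. They combine a sine transform in time with real shifted spatial solves for the implicit Euler discretization of parabolic equations.
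- The factor $\sqrt2$ lost in replacing an imaginary shift by a real one is familiar from complex symmetric systems; see, for example, [11, Theorem 5].
- The spatial solver in Theorem 9(i) is that of Lee, Peng and Spielman [12], combined with the sparsifier of [13].

The step that we believe to be new is Lemma 3, which compares the non-local, non-normal matrix $T$ with a function of a tridiagonal matrix, uniformly in the shift and the kernel.

Section 2 defines the preconditioner and bounds the condition number. Section 3 gives the implementation and its cost. Section 4 contains examples, and Section 5 lists remaining questions.

## 2 A Two-Sided Preconditioner with Real Shifts and Its Condition Number

For symmetric matrices, $X\preceq X'$ means that $X'-X$ is positive semi-definite, and $\pm X\preceq X'$ means that this holds for both $X$ and $-X$. We write $|E|=(E^{\rm T}E)^{1/2}$ and $\kappa_2(E)=\|E\|_2\|E^{-1}\|_2$. SPD stands for symmetric positive definite.

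**Assumption 1.**

(i) $L$ is symmetric positive semi-definite and $M$ is SPD.

(ii) $T$ is lower triangular Toeplitz with first column $(b_0,b_1-b_0,\dots,b_{N-1}-b_{N-2})^{\rm T}$. The weights are completely monotone, that is, $b_k=\int_{[0,1]}r^k\,d\nu(r)$ for $k\ge0$, where $\nu$ is a finite, nonzero, positive measure.

Let $S\in\mathbb R^{N\times N}$ have ones on its first subdiagonal and zeros elsewhere, and put $D=I-S$. Let $Y$ be the $N\times N$ reversal matrix and $\mathcal Y=I_J\otimes Y$. Then $Y=Y^{\rm T}=Y^{-1}$, $YDY=D^{\rm T}$ and $D+D^{\rm T}\succeq0$.

For a finite, nonzero, positive measure $\nu$ on $[0,1]$, define the complete Bernstein function

$$g_\nu(w)=\int_{[0,1]}\frac{w}{1-r+rw}\,d\nu(r). \tag{2.1}$$

The same formula defines $g_\nu(D)$ and $g_\nu(|D|)$. We write $g$ for the function belonging to the measure in Assumption 1.

**Proposition 1.** Let $\theta_k=\frac{(2k-1)\pi}{2N+1}$, $s_k=2\sin(\theta_k/2)$ and $v_k=\frac2{\sqrt{2N+1}}(\sin n\theta_k)_{n=1}^N$. Then $V=[v_1,\dots,v_N]$ is orthogonal, $|D|=\sum_ks_kv_kv_k^{\rm T}$, and $\frac2{2N+1}\le s_k<2$.

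**Proof.** The matrix $D^{\rm T}D$ is $\mathrm{tridiag}(-1,2,-1)$ with its last diagonal entry changed to $1$. Since $\sin(N+1)\theta_k=\sin N\theta_k$, we have $D^{\rm T}Dv_k=s_k^2v_k$. These eigenvalues are distinct, and $\sum_n\sin^2n\theta_k=(2N+1)/4$. The lower bound follows from $\sin x\ge2x/\pi$ on $[0,\pi/2]$. ∎

Define the shifts $\mu_k=g(s_k)>0$. Let $K_1,\dots,K_N$ be SPD matrices such that, for some $0<c_1\le c_2$,

$$c_1K_k\preceq L+\mu_kM\preceq c_2K_k,\qquad k=1,\dots,N. \tag{2.2}$$

The exact choice $K_k=L+\mu_kM$ has $c_1=c_2=1$. Our preconditioners are

$$P_l=\mathcal YH^{1/2},\qquad P_r=H^{1/2},\qquad H=\sum_{k=1}^NK_k\otimes v_kv_k^{\rm T}. \tag{2.3}$$

System (1.4) is equivalent to

$$P_l^{-1}AP_r^{-1}\hat u=P_l^{-1}f,\qquad u=P_r^{-1}\hat u. \tag{2.4}$$

The square roots are needed only in the analysis. The solver will use $H^{-1}$.

**Lemma 1.** The weights (1.3) satisfy Assumption 1(ii). Under that assumption, $T=g(D)$.

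**Proof.** The weight $b_k$ is the mean of $t^{-\alpha}/\Gamma(1-\alpha)$ over $[k\tau,(k+1)\tau]$. This kernel equals $\frac{\sin\pi\alpha}\pi\int_0^\infty e^{-ts}s^{\alpha-1}ds$, so

$$b_k=\frac{\sin\pi\alpha}{\pi}\int_0^\infty e^{-k\tau s}\,\frac{1-e^{-\tau s}}{\tau s}\,s^{\alpha-1}\,ds .$$

The substitution $r=e^{-\tau s}$ gives $\nu$, whose mass is $b_0$.

For the second claim, $(1-r)I+rD=I-rS$ and $S^N=0$. Hence $g(D)=D\sum_{k<N}b_kS^k=T$. ∎

The same argument covers the L1 scheme for every nonzero, locally integrable, completely monotone kernel. Backward Euler corresponds to $\nu=\tau^{-1}\delta_0$.

**Lemma 2.** Let $E\in\mathbb R^{N\times N}$ be invertible, with $E+E^{\rm T}\succeq0$ and $YEY=E^{\rm T}$. If $\xi,\zeta\ge0$ are not both zero, then $(\xi E+\zeta I)^{-1}Y$ is symmetric and

$$\pm(\xi E+\zeta I)^{-1}Y\preceq\sqrt2\,(\xi|E|+\zeta I)^{-1}.$$

**Proof.** Put $F=\xi E+\zeta I$ and $G=\xi|E|+\zeta I$. For real $z$ we have $z^{\rm T}Ez\ge0$ and $\|Ez\|_2=\||E|z\|_2$. Therefore

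$$\|Fz\|_2^2\ge\xi^2\||E|z\|_2^2+\zeta^2\|z\|_2^2\ge\tfrac12\|Gz\|_2^2 .$$

So $F$ is invertible and $\|GF^{-1}Y\|_2\le\sqrt2$.

Since $YF$ is symmetric, so is its inverse $F^{-1}Y$. The symmetric matrix $G^{1/2}F^{-1}YG^{1/2}$ is similar to $GF^{-1}Y$, so its eigenvalues lie in $[-\sqrt2,\sqrt2]$. A congruence with $G^{-1/2}$ gives the claim. ∎

The next lemma applies Lemma 2 to $D^{-\rm T}$ to control a function of $D$, and to $D$ to control its inverse.

**Lemma 3.** For every function $\phi$ of the form (2.1), the matrix $Y\phi(D)$ is symmetric and invertible, and

$$\pm Y\phi(D)\preceq\sqrt2\,\phi(|D|),\qquad \pm\big(Y\phi(D)\big)^{-1}\preceq\sqrt2\,\phi(|D|)^{-1}. \tag{2.5}$$

**Proof.** The matrix $\phi(D)$ is triangular with diagonal entries $\phi(1)>0$, so it is invertible.

The matrix $E=D^{-\rm T}$ satisfies $YEY=E^{\rm T}$ and $E+E^{\rm T}=D^{-\rm T}(D+D^{\rm T})D^{-1}\succeq0$. Also $E^{\rm T}E=(D^{\rm T}D)^{-1}$, so $|E|=|D|^{-1}$. For $r\in[0,1]$,

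$$\big((1-r)E+rI\big)^{-1}Y=Y\big((1-r)D^{-1}+rI\big)^{-1}=YD\big((1-r)I+rD\big)^{-1}.$$

By Lemma 2 this matrix is symmetric, and

$$\pm YD\big((1-r)I+rD\big)^{-1}\preceq\sqrt2\,|D|\big((1-r)I+r|D|\big)^{-1}.$$

Integration in $r$ proves the symmetry and the first inequality.

For the second inequality we use the classical fact that $1/\phi$ is a Stieltjes function [14, Theorem 7.3], and we prove the case we need. Suppose first that the measure consists of masses $m_j>0$ at finitely many distinct points $r_j$. We claim that

$$\frac1{\phi(w)}=\gamma_0+\sum_i\frac{\gamma_i}{w+t_i},\qquad\gamma_0,\gamma_i,t_i\ge0. \tag{2.6}$$

If the only point is $r=1$, then $\phi$ is a positive constant and (2.6) holds. Otherwise the identities

$$\operatorname{Im}\phi(w)=\operatorname{Im}w\sum_{r_j<1}\frac{m_j(1-r_j)}{|1-r_j+r_jw|^2},\qquad\phi'(w)=\sum_{r_j<1}\frac{m_j(1-r_j)}{(1-r_j+r_jw)^2}$$

show that all zeros of the rational function $\phi$ are real, and that $\phi'>0$ at each of them. None is positive, because $\phi>0$ on $(0,\infty)$. Moreover $\phi$ increases on $(0,\infty)$, so $1/\phi$ has a finite limit $\gamma_0\ge0$ at infinity. Partial fractions give (2.6), with $\gamma_i=1/\phi'(-t_i)$.

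Now apply Lemma 2 with $E=D$ to each term of (2.6) and add. This gives $\pm\phi(D)^{-1}Y\preceq\sqrt2\,\phi(|D|)^{-1}$, which is the second inequality.

A general measure on $[0,1]$ is a weak limit of finitely supported ones. The integrands defining $\phi(D)$ and $\phi(|D|)$ are continuous in $r\in[0,1]$, so both matrices converge. Their limits are invertible, so the inverses converge as well, and the inequality passes to the limit. ∎

**Theorem 4.** Let Assumption 1 and (2.2) hold. Then $P_l^{-1}AP_r^{-1}$ is symmetric, the moduli of its eigenvalues lie in $[c_1/\sqrt2,\ \sqrt2\,c_2]$, and

$$\kappa_2(P_l^{-1}AP_r^{-1})\le2c_2/c_1 .$$

In particular, for $K_k=L+\mu_kM$ the condition number is at most $2$, whatever $N$, $J$, $L$, $M$ and $\nu$ are.

**Proof.** By Proposition 1,

$$H_*:=L\otimes I_N+M\otimes g(|D|)=\sum_k(L+\mu_kM)\otimes v_kv_k^{\rm T}.$$

Hence (2.2) gives $c_1H\preceq H_*\preceq c_2H$.

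Choose $W$ with $W^{\rm T}MW=I$ and $W^{\rm T}LW=\mathrm{diag}(\lambda_i)$, where $\lambda_i\ge0$. The function $\phi_i=\lambda_i+g$ has the form (2.1), with measure $\nu+\lambda_i\delta_1$. Put $\mathcal W=W\otimes I_N$. By Lemma 1,

$$\mathcal W^{\rm T}\mathcal YA\mathcal W=\mathrm{blkdiag}\big(Y\phi_i(D)\big)_{i=1}^J,\qquad \mathcal W^{\rm T}H_*\mathcal W=\mathrm{blkdiag}\big(\phi_i(|D|)\big)_{i=1}^J .$$

Lemma 3, applied to each block, shows that $\mathcal YA$ is symmetric and invertible, and that

$$\pm\mathcal YA\preceq\sqrt2\,H_*\preceq\sqrt2\,c_2H,\qquad\pm(\mathcal YA)^{-1}\preceq\sqrt2\,H_*^{-1}\preceq\sqrt2\,c_1^{-1}H^{-1}.$$

So the symmetric matrix $P_l^{-1}AP_r^{-1}=H^{-1/2}\mathcal YAH^{-1/2}$ has norm at most $\sqrt2\,c_2$, and its inverse has norm at most $\sqrt2/c_1$. ∎

**Corollary 5.** Under the hypotheses of Theorem 4, put $\kappa=2c_2/c_1$ and $\rho=(\kappa-1)/(\kappa+1)$.

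(i) The approximations $u_m$ produced by MINRES for (2.4) satisfy

$$\|P_l^{-1}(f-Au_{2m})\|_2\le2\rho^m\|P_l^{-1}(f-Au_0)\|_2,\qquad\|u-u_{2m}\|_H\le2\kappa\rho^m\|u-u_0\|_H,$$

where $\|z\|_H^2=z^{\rm T}Hz$. For the exact choice of $K_k$, $\rho=1/3$.

(ii) For any $\eta>0$, the left preconditioner can be modified so that the condition number is at most $1+\eta$. The modification adds $O(\kappa\log(2+1/\eta))$ products with $A$ and $H^{-1}$ to each application.

**Proof.** Let $B=P_l^{-1}AP_r^{-1}$. The spectrum of $B^2$ lies in $[c_1^2/2,2c_2^2]$. Let $1-xp(x)$ be the Chebyshev polynomial of degree $m$ for this interval, normalized at $0$. Its modulus on the interval is at most $2\rho^m$.

The polynomial $1-x^2p(x^2)$ is admissible at step $2m$ of MINRES, which gives the residual bound. The error bound follows from $\kappa_2(B)\le\kappa$.

For (ii), replace $P_l^{-1}$ by $p(B^2)BP_l^{-1}$. The preconditioned matrix becomes $p(B^2)B^2$, which is symmetric with spectrum in $[1-2\rho^m,1+2\rho^m]$. The product of the two inverse preconditioners is $p(C^2)CH^{-1}\mathcal Y$ with $C=H^{-1}\mathcal YA$. ∎

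## 3 Implementation and Complexity

We count flops in exact real arithmetic, with elementary functions at unit cost, and assume $N,J\ge2$. Fix $q\in(1,2]$ and $c>0$. Implied constants may depend on $q$, $c$, $d$ and the constants in the next assumption, but on nothing else.

**Assumption 2.**

(i) $M$ is diagonal. The matrix $L$ has $O(J)$ nonzero entries, nonpositive off-diagonal entries and nonnegative row sums.

(ii) The weights $b_0,\dots,b_m$ can be generated in $O(m)$ flops.

The discretization (1.2)–(1.3) satisfies Assumptions 1 and 2 for every $a\ge0$ and every bounded $\Omega$.

MINRES for (2.4) is preconditioned MINRES for $\mathcal YAu=\mathcal Yf$ with preconditioner $H$. An iteration needs $O(NJ)$ flops for vector operations, one product with $\mathcal YA$ and one with $H^{-1}$. The first product costs $O(NJ\log N)$ flops, since $L$ is sparse and $T$ is Toeplitz. The second is computed in three steps:

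$$\text{Step 1: } z'=(I_J\otimes V^{\rm T})z,\qquad\text{Step 2: } z''=\Big(\sum_kK_k^{-1}\otimes e_ke_k^{\rm T}\Big)z',\qquad\text{Step 3: } H^{-1}z=(I_J\otimes V)z''.$$

Up to scaling, $V$ is a submatrix of the imaginary part of the Fourier matrix of order $4N+2$. Steps 1 and 3 therefore cost $O(NJ\log N)$ flops. Step 2 consists of $N$ independent spatial tasks, so the method is parallel in time. It remains to choose the $K_k$, and we begin by reducing the number of shifts.

**Lemma 6.** Under Assumptions 1(ii) and 2(ii), one can compute in $O(N)$ flops positive numbers $\tilde\mu_1,\dots,\tilde\mu_N$ that take $O(\log N)$ distinct values and satisfy $q^{-1}\tilde\mu_k\le\mu_k\le q^2\tilde\mu_k$.

**Proof.** Let $w_k$ be the largest number $2q^{-j}$, with $j\ge1$ an integer, that does not exceed $s_k$. By Proposition 1, $w_k\le s_k<qw_k$, and $O(\log N)$ values occur. By (2.1), $g(w)$ is nondecreasing and $g(w)/w$ is nonincreasing. Hence $g(w_k)\le\mu_k\le q\,g(w_k)$.

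For $0<w<2$, the geometric series in (2.1) gives

$$\Big|g(w)-w\sum_{j<m}b_j(1-w)^j\Big|=\Big|\int\frac{w\,r^m(1-w)^m}{1-r+rw}\,d\nu(r)\Big|\le|1-w|^m g(w).$$

Since $w_k\le2/q$, a sum of $O(1/w_k)$ terms has relative error at most $1-1/q$. Call this sum $\tilde\mu_k$. Then $\tilde\mu_k/g(w_k)\in[1/q,q]$, which gives the stated bounds. The distinct values of $1/w_k$ lie in a geometric progression and are $O(N)$, so the total cost is $O(N)$. ∎

Call a matrix SDDM if it is SPD with nonpositive off-diagonal entries and nonnegative row sums. Under Assumptions 1 and 2, each $L+\tilde\mu_kM$ is SDDM. We write $X\approx_\epsilon X'$ for $e^{-\epsilon}X'\preceq X\preceq e^\epsilon X'$.

**Lemma 7** (Jambulapati, Reis and Tian [13, Theorem 1]). Let $K$ be SDDM of order $n$ with $m$ nonzero entries, and let $0<\epsilon<1$. A randomized algorithm using $m(\epsilon^{-1}\log(2n))^{O(1)}$ flops returns, with probability at least $1-n^{-c}$, an SDDM matrix $K'\approx_\epsilon K$ with $O(n\epsilon^{-2})$ nonzero entries.

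The theorem in [13] is stated for graph Laplacians, with factors $1\pm\epsilon$. To obtain the form above, border $K$ with a row and a column that make all row sums zero, apply the theorem with $\epsilon/2$, and delete the border.

The next lemma is essentially the construction of Lee, Peng and Spielman [12], with Lemma 7 as its sparsifier. We include a proof because we need a linear application cost and a nearly linear set-up in the same statement.

**Lemma 8.** Let $K$ be SDDM of order $n\ge2$ with $O(n)$ nonzero entries. With probability at least $1-n^{-c}$, one can construct in $n\log^{O(1)}(2n)$ flops an SPD matrix $\hat K$ with $q^{-1}K\preceq\hat K\preceq qK$. Its inverse can be applied in $O(n)$ flops and parallel depth $O(\log^3n)$.

**Proof.** Put $\epsilon_i=(\log q)/(4(i+1)^2)$ and $C_0=K$. We construct SDDM matrices $C_i$ of decreasing orders $n_i$. Once $n_i\le n^{1/3}$, we set $\hat C_i=C_i$, invert it directly and stop. Otherwise Lemma 7 gives $K'\approx_{\epsilon_i}C_i$. A set $U$ of at least $n_i/2$ rows of $K'$ then has at most $\Delta_i=O(\epsilon_i^{-2})$ nonzero entries per row.

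*Choice of the eliminated set.* For $u\ne v$, let $p_{uv}=|K'_{uv}|/K'_{uu}$, so that $\sum_{v\ne u}p_{uv}\le1$. Colour $U$ with four colours, one index at a time. Give $u$ a colour that minimizes the sum of $p_{uv}+p_{vu}$ over earlier indices $v$ of that colour.

The sum of $p_{uv}$ over ordered pairs of equal colour is then at most $|U|/4$. So at least half of the indices $u\in U$ have $\sum_vp_{uv}\le\frac12$, where $v$ runs over the other indices of the colour of $u$. Some colour contains a set $F$ of at least $n_i/16$ such indices. Let $G$ be the complement of $F$ in $\{1,\dots,n_i\}$.

*Approximate elimination.* Write $K'_{FF}=X+\Lambda$, where $X$ is diagonal and $\Lambda$ has zero row sums. By the choice of $F$, $\Lambda_{uu}\le K'_{uu}/2\le X_{uu}$. Thus $\Pi=I-X^{-1}\Lambda$ has nonnegative entries and row sums $1$. It is similar to a symmetric matrix, so its spectrum lies in $[-1,1]$.

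Let $k$ be the least even integer with $1-3\cdot2^{-k}\ge e^{-\epsilon_i}$, and put

$$Z=\chi(\Pi)X^{-1},\qquad\chi(x)=\sum_{j=0}^{k-1}\frac{x^j}{2^{j+1}}+\frac{x^k}{2^k}=\frac{1+(1-x)(x/2)^k}{2-x}.$$

Then $Z$ is SPD, has nonnegative entries, and satisfies $ZX\mathbf 1=\mathbf 1$. On $[-1,1]$ we have

$$0\le2-x-1/\chi(x)\le3\cdot2^{-k}(1-x).$$

Since $K'_{FF}=X(2I-\Pi)$ and $\Lambda=X(I-\Pi)$, it follows that $0\preceq K'_{FF}-Z^{-1}\preceq3\cdot2^{-k}\Lambda$.

The matrix $K'-\mathrm{blkdiag}(\Lambda,0)$ has nonpositive off-diagonal entries and nonnegative row sums, so it is positive semi-definite. Hence the matrix $K''$ obtained from $K'$ by replacing $K'_{FF}$ with $Z^{-1}$ satisfies $K''\approx_{\epsilon_i}K'$. It factors as

$$K''=R^{\rm T}\begin{bmatrix}Z^{-1}&0\\0&C_{i+1}\end{bmatrix}R,\qquad R=\begin{bmatrix}I&ZK'_{FG}\\0&I\end{bmatrix},\qquad C_{i+1}=K'_{GG}-K'_{GF}ZK'_{FG}.$$

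The matrix $C_{i+1}$ is SPD and has nonpositive off-diagonal entries. Entrywise, $0\le-K'_{FG}\mathbf 1\le X\mathbf 1$, so $0\le-ZK'_{FG}\mathbf 1\le\mathbf 1$. Therefore $C_{i+1}\mathbf 1\ge K'_{GG}\mathbf 1+K'_{GF}\mathbf 1\ge0$, and $C_{i+1}$ is SDDM.

Define $\hat C_i=R^{\rm T}\mathrm{blkdiag}(Z^{-1},\hat C_{i+1})R$ and $\hat K=\hat C_0$. The errors add over the levels, and $2\sum_i\epsilon_i<\log q$. This gives the spectral bounds.

*Cost.* We have $n_i\le(15/16)^in$ and $k=O(\log(i+2))$, so there are $O(\log n)$ levels. Applying $\hat C_i^{-1}$ takes $O(k)$ sparse products, each costing $O(n_i\Delta_i)$ flops, and one application of $\hat C_{i+1}^{-1}$. The sum over $i$ is $O(n)$, and each product has depth $O(\log n)$.

Each row of $Z$ has at most $\Delta_i^k$ nonzero entries. So the number of entries of $C_{i+1}$ and the cost of forming it are at most $n_i\exp(O(\log^2(i+2)))$, which also sums to $O(n)$. Since $\epsilon_i^{-1}=O(\log^2n)$, the calls of Lemma 7 cost $n\log^{O(1)}(2n)$ flops in total.

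Each call is made on a matrix of order above $n^{1/3}$. Using a larger exponent in Lemma 7 and a union bound gives the stated probability. ∎

**Theorem 9.** Let Assumptions 1 and 2 hold, and fix $\eta>0$. The matrices $K_k$ can be chosen so that

$$\kappa_2(P_l^{-1}AP_r^{-1})\le2+\eta$$

with each of the following costs.

(i) In general, one iteration takes $O(NJ\log N)$ flops. The set-up is randomized, takes $O(N)+J\log^{O(1)}(NJ)$ flops, and succeeds with probability at least $1-J^{-c}$.

(ii) If the graph of $L$ is planar, as for (1.2) with $d=2$, one iteration takes $O(NJ\log(NJ))$ flops. The set-up is deterministic and takes $O(N+J^{3/2}\log N)$ flops.

(iii) If $M=I$, $L=L_a$ on a box and $0<\check a\le a\le\hat a$, one iteration takes $O(NJ(\log N+\sqrt{\sigma_0}\log J))$ flops. The set-up is deterministic and takes $O(N+J)$ flops.

In each case $O(\log(2/\varepsilon))$ MINRES iterations reduce the preconditioned residual by a factor $\varepsilon\in(0,1)$. The implied constants may depend on $\eta$.

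**Proof.** Choose $q$ with $2q^5\le2+\eta$, and put $\tilde K_k=L+\tilde\mu_kM$. Only $O(\log N)$ of these matrices are distinct. Suppose that

$$q^{-1}\tilde K_k\preceq K_k\preceq q\tilde K_k. \tag{3.1}$$

By Lemma 6, (2.2) holds with $c_1=q^{-2}$ and $c_2=q^3$. Theorem 4 and Corollary 5 then give the condition number and the iteration count. It remains to achieve (3.1) at the stated costs.

(i) If $J\le\log_2N$, take $K_k=\tilde K_k$ and form the dense inverses. This takes $O(J^3\log N)$ flops, and Step 2 takes $O(NJ^2)=O(NJ\log N)$ flops.

Otherwise there are $O(J)$ distinct matrices. Apply Lemma 8 to each, with the exponent enlarged so that the total failure probability is at most $J^{-c}$. Step 2 then takes $O(NJ)$ flops.

(ii) Take $K_k=\tilde K_k$. For an SPD matrix with planar graph, nested dissection computes a Cholesky factor with $O(J\log J)$ nonzero entries in $O(J^{3/2})$ flops [15].

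(iii) Let $L_1$ be (1.2) with $a\equiv1$, and put $Q_k=\check aL_1+\tilde\mu_kI$. Then $Q_k\preceq\tilde K_k\preceq\sigma_0Q_k$, and spatial sine transforms apply $Q_k^{-1}$ in $O(J\log J)$ flops. A normalized Chebyshev polynomial $1-xp(x)$ of degree $O(\sqrt{\sigma_0})$ has modulus at most $1-1/q$ on $[1,\sigma_0]$.

Define $K_k^{-1}=p(Q_k^{-1}\tilde K_k)Q_k^{-1}$. This matrix is symmetric, and $K_k^{-1}\tilde K_k$ has spectrum in $[1/q,q]$. This is (3.1). ∎

If $a$ depends on time, the tensor structure behind Theorem 4 is lost. The contrast can still be removed by preconditioning with the symmetric part, an idea that goes back to Widlund [16] and was used for non-local equations in [4]. The bound then depends on $\alpha$.

**Theorem 10.** Let $T$ be the L1 matrix with $\alpha\in(0,1)$, and let

$$A=\sum_{n=1}^NL^{(n)}\otimes e_ne_n^{\rm T}+M\otimes T,$$

where each pair $L^{(n)},M$ satisfies Assumptions 1(i) and 2(i). Fix $\eta>0$. With probability at least $1-N^{-c}$, one can construct in $(N^2+NJ)\log^{O(1)}(NJ)$ flops an SPD matrix $H$ such that

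$$\kappa_2(H^{-1/2}AH^{-1/2})\le\frac{1+\eta}{\cos(\alpha\pi/2)}.$$

The inverse of $H$ can be applied in $O(NJ)$ flops and parallel depth $O(\log^3(NJ))$.

**Proof.** We first recall why the L1 matrix is sectorial; compare [17]. Its entries are $T_{mn}=\tau^{-\alpha}\psi(m-n)$, where

$$\psi(t)=\frac{(t+1)_+^{1-\alpha}-2t_+^{1-\alpha}+(t-1)_+^{1-\alpha}}{\Gamma(2-\alpha)}.$$

This function is continuous and integrable. Its two-sided Laplace transform is $(e^s-2+e^{-s})s^{\alpha-2}$ for $\operatorname{Re}s>0$. Its Fourier transform is therefore $(\mathrm i\xi)^\alpha\,4\sin^2(\xi/2)/\xi^2$, which is integrable. For $z\in\mathbb C^N$, Fourier inversion gives

$$z^*Tz=\frac{\tau^{-\alpha}}{2\pi}\int_{\mathbb R}(\mathrm i\xi)^\alpha\,\frac{4\sin^2(\xi/2)}{\xi^2}\Big|\sum_nz_ne^{-\mathrm in\xi}\Big|^2d\xi .$$

Hence $|\operatorname{Im}z^*Tz|\le\tan(\alpha\pi/2)\operatorname{Re}z^*Tz$.

The matrix $T_s=(T+T^{\rm T})/2$ has negative off-diagonal entries and row sums $(b_{n-1}+b_{N-n})/2>0$, so it is SDDM. Let $A_s=(A+A^{\rm T})/2$. Since $A_s\succeq M\otimes T_s$, the matrix $A_s^{-1/2}AA_s^{-1/2}$ is the identity plus a skew-symmetric matrix of norm at most $\tan(\alpha\pi/2)$. Its singular values lie in $[1,1/\cos(\alpha\pi/2)]$.

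Choose $q$ with $q^4\le1+\eta$. By Lemma 7, replace $T_s$ in $A_s$ by an SDDM matrix with $O(N)$ nonzero entries that is within a factor $q$ of it. The result is SDDM with $O(NJ)$ nonzero entries.

Applying Lemma 8 to this matrix gives $H$ with $q^{-2}A_s\preceq H\preceq q^2A_s$. Replacing $A_s$ by $H$ multiplies the condition number by at most $\kappa_2(A_s^{1/2}H^{-1/2})^2\le q^4$. A union bound over the two randomized steps, with a larger exponent, gives the probability. ∎

## 4 Examples

The examples in this section are analytical. No numerical experiments are reported.

**Example 1 (the bound of [1] is attained).** Let $a$ be continuous on a closed box, with minimum $\check a>0$ and maximum $\hat a$. The preconditioned matrix of [1] is similar to $P^{-1}A$, where $P=\beta L_1\otimes I_N+I_J\otimes T$. When the unknowns are ordered by time level, $P^{-1}A$ is block lower triangular with diagonal blocks

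$$(\beta L_1+b_0I)^{-1}(L_a+b_0I).$$

Fix $N$ and let $h\to0$. Along grid points $x_j\to x$, the Rayleigh quotient

$$\frac{(L_a)_{jj}+b_0}{\beta(L_1)_{jj}+b_0}$$

tends to $a(x)/\beta$. So the ratio of the extreme eigenvalues has lower limit at least $\hat a/\check a$. This ratio is a lower bound for the condition number. Together with [1, Theorem 4], this shows that the condition number in [1] tends to $\sigma_0$.

**Example 2 (the constant 2 is sharp under Assumption 1).** Take $J=1$, $M=1$, $L=\epsilon^2$, and let $\nu$ have mass $1/(1+\epsilon)$ at the point $1/(1+\epsilon)$. With the exact choice of $K_k$, the preconditioned matrix is

$$B=\phi(|D|)^{-1/2}\,Y\phi(D)\,\phi(|D|)^{-1/2},\qquad\phi(w)=\epsilon^2+\frac w{w+\epsilon}.$$

Let $z_N=N^{-1/2}(e^{\mathrm in\theta})_{n=1}^N$ and $w=1-e^{-\mathrm i\theta}$. Each of the vectors

$$(D-wI)z_N,\qquad(D^{\rm T}D-|w|^2I)z_N,\qquad(D^{\rm T}D-|w|^2I)Yz_N$$

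has at most two nonzero entries, so each tends to $0$ as $N\to\infty$. We have $\|(D+\epsilon I)^{-1}\|_2\le1/\epsilon$, and $\phi(\sqrt x)^{-1/2}$ is a uniform limit of polynomials on $[0,4]$. It follows that

$$\|Bz_N\|_2\to|\phi(w)|/\phi(|w|).$$

As $\epsilon\to0$, this quotient tends to $\sqrt2$ for $\theta=\epsilon$ and to $1/\sqrt2$ for $\theta=\epsilon^3$. Hence $\sup\kappa_2(B)=2$.

**Example 3 (unstructured meshes).** Take the L1 scheme, linear finite elements on a shape-regular simplicial mesh, and any integrable scalar $a\ge0$. Theorem 4 applies directly, although Assumption 2(i) may fail.

On an element $e$ of diameter $h_e$, the energy of a linear function $z$ is $(\int_ea)|\nabla z|^2$. Up to constants depending only on $d$ and the shape regularity, $|\nabla z|^2$ equals $h_e^{-2}\sum(z_i-z_j)^2$, summed over the edges of $e$. The mass matrix is likewise equivalent to its diagonal. So $L+\mu M$ is equivalent to a sparse SDDM matrix, uniformly in $a$ and $\mu>0$; compare [18].

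Applying Lemma 8 to these SDDM matrices gives the costs of Theorem 9(i). The condition number bound and the implied constants then depend only on $d$ and the shape regularity.

## 5 Concluding Remarks and Open Problems

On uniform time grids and for time-independent coefficients, the bound $\hat a/\check a$ of [1] has been replaced by the absolute constant $2$. For central differences, the bound $2+\eta$ is reached with $O(NJ\log N)$ flops per iteration after a randomized set-up, for every $a\ge0$ and every bounded domain. With fast transforms alone, in the setting of [1], the guaranteed total cost grows like the square root of the contrast instead of linearly.

The following questions remain.

- The constants in Lemma 8 are large, so Theorems 9(i) and 10 are asymptotic statements. Theorem 4 accepts any symmetric multigrid cycle that satisfies (2.2), and the practical performance of such choices should be tested.
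- Example 2 uses weights from an exponential kernel. The best constant for the L1 weights (1.3) may be smaller than $2$.
- Graded time meshes are not covered, and the bound in Theorem 10 grows without limit as $\alpha\to1$.
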